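# A Short Proof of the Coverage Guarantee for Decision-Dependent Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the theorem of Qu, Jia and You that Wasserstein balls around interpolated empirical measures contain, with high probability, the true distribution at every decision. Their proof rests on the concentration theorem of Fournier and Guillin. We give a short proof whose only input from optimal transport is Kantorovich–Rubinstein duality. Integrating a test function along the segment from a sample to a uniform random point reduces the problem to one Hoeffding inequality, which we also prove. When the uncertainty has dimension $k\ge3$, this gives the stated radius with explicit constants. For $k=1,2$ we show that the stated radius is too small, and the same proof supplies a replacement of optimal order in the sample size. We also recover the out-of-sample guarantee and the tractable reformulation, and evaluate the radius for dynamic pricing.

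## I. INTRODUCTION

Distributionally robust optimization (DRO) protects a decision against every distribution in an ambiguity set built from data. If that set contains the true distribution, the robust optimal value bounds the true cost of the decision. For Wasserstein balls, coverage is therefore a standard route to finite-sample guarantees [2].

### A. Coverage under Decision-Dependent Uncertainty

When the distribution responds to the decision, the ambiguity set should respond as well [3], [4]. Qu, Jia and You [1] center it at an interpolation of the empirical measures observed at past decisions. Their main result [1, Theorem 1] asserts coverage at all decisions simultaneously. A triangle inequality and a union bound reduce it to an exponential tail bound for one empirical measure. This bound holds all the difficulty, and is quoted from [5, Theorem 2]. The proof there uses dyadic partitions, Poissonization, deviation estimates at each level, and de-Poissonization.

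Shorter routes are known. For example, [6], [7] bound the expected distance with nested partitions and then apply the bounded-differences inequality; see [8] for recent concentration bounds in terms of covering dimension. In [9], the expected distance is bounded by Fourier series and heat-kernel smoothing, and [10] gives a related argument for densities bounded above and below. These routes expand in cells or frequencies, and leave the tail to a second argument. We ask: *can the required tail bound be obtained directly, with no expansion?*

### B. Averaging Along Segments

Join a sample $s$ to a uniform point of a convex body containing the support. The fundamental theorem of calculus then expresses a test function at $s$, up to an additive constant and an error $O(\varepsilon)$, as the inner product of its gradient with a vector field $\Phi_s$. For $k\ge3$, this field has squared $L^2$ norm $O(\varepsilon^{2-k})$. By Hoeffding's inequality, an average of $n$ such fields deviates by more than $\varepsilon$ with probability at most $2\exp(-cn\varepsilon^k)$. This is exactly the tail that coverage requires.

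The table lists the steps on each route.

| Route | Analytic steps | Probabilistic steps |
|---|---|---|
| Partitions [6], [7] | nested cells, decomposition across levels, sum over levels, choice of depth | cell variances, bound on the mean, bounded differences, absorption of the mean into the tail |
| Fourier [9] | periodization, Parseval, heat-kernel estimate, lattice sum, choice of time | bound on the mean, with a concentration step still to be added |
| This paper | one integral along a segment, one density bound, choice of $\varepsilon$ | one Hoeffding inequality |

The ingredients have precedents. The closest is [9, Proposition 2], which also bounds the Wasserstein distance by a smoothing error plus a Hilbert norm; a similar device is used for Coulomb gases in [11]. Averaging along segments is the classical proof of the potential estimate behind the Poincaré inequality [12, Lemma 7.16], and $\Phi_s$ is a truncated kernel of Bogovskiĭ's type [13]. The Hilbert-space Hoeffding inequality, and the use of $\cosh$ to prove it, are from Pinelis [14]. What we add is the observation that these two tools suffice.

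### C. Contributions

- We give a short, complete proof of [1, Theorem 1] for every $k\ge3$, every compact support and every $p$-norm, with explicit constants.
- We show that the statement is false for $k=1,2$, and prove a corrected one by the same argument.
- For completeness, we prove the other two theorems of [1]. Those arguments are condensed from [1] and [17], and we claim no novelty for them.

## II. OVERVIEW: THE PROBLEM AND ITS GUARANTEES

A decision $\mathbf x\in\mathcal X$ induces an unknown distribution $Q(\mathbf x)$ on $\Xi\subset\mathbb R^k$ and incurs a cost $h(\mathbf x,\xi)$. Given ambiguity sets $\mathcal P(\mathbf x)$, the true and robust problems are

$$
J^\star=\inf_{\mathbf x\in\mathcal X}\mathbb E_{Q(\mathbf x)}[h(\mathbf x,\xi)],\tag{DDO}
$$

$$
\hat J_N=\inf_{\mathbf x\in\mathcal X}\ \sup_{P\in\mathcal P(\mathbf x)}\mathbb E_P[h(\mathbf x,\xi)].\tag{DD-DRO}
$$

For an optimal solution $\hat{\mathbf x}_N$ of (DD-DRO), write $J_N=\mathbb E_{Q(\hat{\mathbf x}_N)}[h(\hat{\mathbf x}_N,\xi)]$.

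The dataset is $\mathcal D=\{(\mathbf x_n,\xi_n)\}_{n\in[N]}$. The decisions $\mathbf x_n$ are fixed, or conditioned on, and the outcomes $\xi_n\sim Q(\mathbf x_n)$ are independent. This is the sampling model implicit in [1].

Theorem 1 gives coverage, Theorem 2 compares $J^\star$, $J_N$ and $\hat J_N$, and Theorem 3 rewrites (DD-DRO) as a single minimization.

## III. INTERPOLATION-BASED AMBIGUITY SETS

We recall the construction of [1]. Fix $p\in[1,\infty]$.

**Definition 1 (Wasserstein Metric).** For probability measures $P,P'$ on $\Xi$, let $d_W(P,P')$ be the infimum of $\mathbb E\|\xi-\xi'\|_p$ over all couplings with $\xi\sim P$ and $\xi'\sim P'$.

For compact $\Xi$, Kantorovich–Rubinstein duality [15, Theorem 11.8.2] states that

$$
d_W(P,P')=\sup_g\,\big(\mathbb E_Pg-\mathbb E_{P'}g\big),\tag{1}
$$

where $g:\mathbb R^k\to\mathbb R$ ranges over functions that are 1-Lipschitz for $\|\cdot\|_p$. Smooth $g$ suffice, because mollification preserves the Lipschitz bound and converges uniformly. By (1), $d_W$ satisfies the triangle inequality and is convex in each argument.

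Let $\mathbf x^1,\dots,\mathbf x^{N_{\mathbf x}}$ be the distinct decisions in $\mathcal D$. Let $N_i$ be the number of outcomes observed at $\mathbf x^i$, and let $\mu_i$ be their empirical measure. For a metric $d_{\mathcal X}$ on $\mathcal X$, the covering radius is

$$
r_{\mathcal D}=\sup_{\mathbf x\in\mathcal X}\min_i d_{\mathcal X}(\mathbf x,\mathbf x^i).
$$

**Definition 2 (Interpolation).** The nominal distribution is $\hat P_N(\mathbf x)=\sum_i\omega_i(\mathbf x)\mu_i$, with nonnegative weights that sum to one and satisfy $\omega_i(\mathbf x^i)=1$. We require a constant $c_1\ge0$ such that each $\mathbf x$ has a nearest sampled decision $\mathbf x^i$ with

$$
d_W(\hat P_N(\mathbf x),\mu_i)\le c_1\,d_{\mathcal X}(\mathbf x,\mathbf x^i).\tag{2}
$$

**Remark 1.** Condition (2) is the Lipschitz condition of [1], imposed only at a nearest sampled decision. Nearest-neighbor interpolation, with ties broken by index, satisfies it with $c_1=0$.

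**Definition 3 (Ambiguity Set).** Given a radius $r_N$, the set $\mathcal P(\mathbf x)$ consists of the probability measures $P$ on $\Xi$ with $d_W(P,\hat P_N(\mathbf x))\le r_N$.

If $\xi^1,\dots,\xi^{N_\xi}$ are the distinct observed outcomes, we may also write $\hat P_N(\mathbf x)=\sum_jf_j(\mathbf x)\delta_{\xi^j}$, where $f_j(\mathbf x)$ is the mass at $\xi^j$.

## IV. THEORETICAL GUARANTEES

### A. Assumptions

The hypotheses are those of [1].

**Assumption 1.** Both $\mathcal X$ and $\Xi$ are compact, $h$ is bounded, and each $h(\mathbf x,\cdot)$ is $c_p$-Lipschitz for $\|\cdot\|_p$.

**Assumption 2.** For some $c_2\ge0$, we have $d_W(Q(\mathbf x),Q(\mathbf y))\le c_2\,d_{\mathcal X}(\mathbf x,\mathbf y)$ for all $\mathbf x,\mathbf y\in\mathcal X$.

We take $c_p$ independent of $\mathbf x$, as the statement of [1, Theorem 2] requires. Theorem 1 does not use the conditions on $h$.

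Put $|\cdot|=\max\{1,k^{1/p-1/2}\}\,\|\cdot\|_2$. This is a Euclidean norm that dominates $\|\cdot\|_p$. Dot products and gradients in this section refer to its inner product, so the smooth functions in (1) satisfy $|\nabla g|\le1$.

Fix a compact convex set $K\supseteq\Xi$ with nonempty interior, such as a ball. Let $\Delta$ be its diameter for $|\cdot|$, and let $\sigma$ be the uniform probability measure on $K$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of the separable Hilbert space $H=L^2(\sigma;\mathbb R^k)$.

### B. High-Probability Coverage

For $\beta\in(0,1)$, let $b(\beta,c)=\inf\{t>0:\sum_ie^{-tN_i}<\beta/c\}$. The radius in [1] is

$$
r_N=(c_1+c_2)\,r_{\mathcal D}+\left(\frac{b(\beta,c_3)}{c_4}\right)^{1/k},\tag{3}
$$

with unspecified constants $c_3,c_4>0$ independent of $\mathcal D$. We use

$$
r_N=(c_1+c_2)\,r_{\mathcal D}+6\Delta\,\psi_k\big(b(\beta,2)\big),\qquad
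\psi_k(b)=\begin{cases}
b^{1/k},&k\ge3,\\
\sqrt{b\log(e+1/b)},&k=2,\\
\sqrt b,&k=1.
\end{cases}\tag{4}
$$

**Theorem 1 (Coverage).** *Let Assumptions 1 and 2 hold, and let $r_N$ be given by (4). On an event of probability at least $1-\beta$,*

$$
Q(\mathbf x)\in\mathcal P(\mathbf x)\quad\text{for all }\mathbf x\in\mathcal X.
$$

*In particular, for $k\ge3$ this holds for the radius (3) with $c_3=2$ and $c_4=(6\Delta)^{-k}$.*

The proof uses two lemmas. For $\varepsilon\in(0,1)$, put $I(\varepsilon)=\int_\varepsilon^1u^{1-k}\,du$.

**Lemma 1 (Segment Averaging).** *For each $\varepsilon\in(0,1)$ there is a measurable map $s\mapsto\Phi_s$ from $\Xi$ to $H$ such that $\|\Phi_s\|^2\le2\Delta^2I(\varepsilon)$ and, for all probability measures $P,P'$ on $\Xi$,*

$$
d_W(P,P')\le2\Delta\varepsilon+\|\mathbb E_P\Phi_\xi-\mathbb E_{P'}\Phi_\xi\|.\tag{5}
$$

*Proof.* Fix $s\in\Xi$, let $U\sim\sigma$, and put $Y_t=s+t(U-s)$ for $0<t\le1$. By convexity, $Y_t$ is uniform on a subset of $K$ of $\sigma$-measure $t^k$. Its density $\rho_t$ with respect to $\sigma$ is therefore at most $t^{-k}$. Define

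$$
\Phi_s(y)=\int_\varepsilon^1\frac{s-y}{t}\,\rho_t(y)\,dt.
$$

This is bounded and jointly Borel in $(s,y)$, so it defines a measurable map into $H$.

Let $g$ be smooth with $|\nabla g|\le1$. Since $s-U=(s-Y_t)/t$, the fundamental theorem of calculus and Fubini's theorem give

$$
\mathbb Eg(Y_\varepsilon)-\mathbb Eg(U)=\int_\varepsilon^1\mathbb E\big[\nabla g(Y_t)\cdot(s-U)\big]\,dt=\langle\nabla g,\Phi_s\rangle.
$$

As $|Y_\varepsilon-s|\le\Delta\varepsilon$, it follows that

$$
\big|g(s)-\mathbb Eg(U)-\langle\nabla g,\Phi_s\rangle\big|\le\Delta\varepsilon.
$$

Integrate over $s$ against $P$ and against $P'$, and subtract. The constant $\mathbb Eg(U)$ cancels and $\|\nabla g\|\le1$, so Cauchy–Schwarz and (1) give (5).

Finally, $|s-y|\le t\Delta$ wherever $\rho_t(y)>0$, and $\int\rho_t\rho_u\,d\sigma\le u^{-k}$. Hence

$$
\|\Phi_s\|^2\le2\Delta^2\int_\varepsilon^1\!\!\int_\varepsilon^u\Big(\int\rho_t\rho_u\,d\sigma\Big)\,dt\,du\le2\Delta^2I(\varepsilon).\qquad\blacksquare
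$$

**Lemma 2 (Hoeffding Inequality in $H$ [14]).** *Let $Z_1,\dots,Z_n$ be independent, centered random vectors in $H$ with $\|Z_j\|\le a$, where $a>0$. For every $b>0$, their sum $S$ satisfies*

$$
\mathbb P\big(\|S\|>na\sqrt{2b}\big)\le2e^{-nb}.
$$

*Proof.* Fix $v\in H$ and $\theta>0$. We have

$$
\|v+Z_j\|^2\le\|v\|^2+a^2+2\langle v,Z_j\rangle.
$$

The right side lies between $(\|v\|-a)^2$ and $(\|v\|+a)^2$, and its mean is the midpoint of that interval. The function $z\mapsto\cosh(\theta\sqrt z)$ is increasing and convex on $[0,\infty)$, since its power series has nonnegative coefficients. Bounding it by its chord gives

$$
\mathbb E\cosh(\theta\|v+Z_j\|)\le\frac{\cosh(\theta\|v\|-\theta a)+\cosh(\theta\|v\|+\theta a)}2=\cosh(\theta\|v\|)\cosh(\theta a).
$$

By independence and induction, $\mathbb E\cosh(\theta\|S\|)\le\cosh^n(\theta a)\le e^{n\theta^2a^2/2}$. Markov's inequality with $\theta=\sqrt{2b}/a$ bounds the probability by $e^{nb}/\cosh(2nb)\le2e^{-nb}$. $\blacksquare$

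*Proof of Theorem 1.* Write $b=b(\beta,2)$. By continuity, $b>0$ and $\sum_i2e^{-bN_i}=\beta$. We claim that, with probability at least $1-\beta$,

$$
d_W(\mu_i,Q(\mathbf x^i))\le6\Delta\psi_k(b)\quad\text{for all }i.\tag{6}
$$

If $b\ge1$, this holds because $d_W\le\Delta$. Otherwise, take $\varepsilon=b^{1/\max\{k,2\}}$ in Lemma 1. The centered vectors $\Phi_{\xi_n}-\mathbb E\Phi_{\xi_n}$ have norm at most $a=2\Delta\sqrt{2I(\varepsilon)}$. Apply Lemma 2 to the $N_i$ of them observed at $\mathbf x^i$. By (5), outside an event of probability at most $2e^{-bN_i}$,

$$
d_W(\mu_i,Q(\mathbf x^i))\le2\Delta\varepsilon+4\Delta\sqrt{bI(\varepsilon)}\le6\Delta\psi_k(b).
$$

For $k\ge3$, the last step uses $b=\varepsilon^k$ and $I(\varepsilon)\le\varepsilon^{2-k}$. For $k=2$ it uses $I(\varepsilon)=\frac12\log(1/b)$, and for $k=1$ it uses $I(\varepsilon)\le1$. The failure bounds sum to $\beta$, which proves (6).

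We finish as in [1]. On the event (6), take any $\mathbf x$ and the nearest decision $\mathbf x^i$ from (2). Then

$$
\begin{aligned}
d_W(\hat P_N(\mathbf x),Q(\mathbf x))
&\le d_W(\hat P_N(\mathbf x),\mu_i)+d_W(\mu_i,Q(\mathbf x^i))+d_W(Q(\mathbf x^i),Q(\mathbf x))\\
&\le c_1r_{\mathcal D}+6\Delta\psi_k(b)+c_2r_{\mathcal D}=r_N.\qquad\blacksquare
\end{aligned}
$$

**Remark 2.** For $K=[0,1]$ and $\varepsilon\to0$, the field becomes $\Phi_s(y)=y-\mathbf 1[y>s]$ for $y\ne s$. Then (5) is the familiar bound of $d_W$ by the $L^2$ distance between distribution functions. Thus $\mathbb E_P\Phi_\xi$ plays the role of a distribution function in dimension $k$.

The exponent $1/k$ in (3) comes from the case $k\ge3$ of [5, Theorem 2], but [1] places no restriction on $k$. The next result, which is not used in any other proof, shows that the restriction is necessary.

**Proposition 1 (Low Dimensions).** *Let $k\in\{1,2\}$, let $\mathcal X$ be a single point, let $Q$ be uniform on $\Xi=[0,1]^k$, and let $h=0$. For deterministic radii $r_N=o(\psi_k(1/N))$, the coverage probability tends to zero as $N\to\infty$. This includes (3) for any fixed $\beta,c_3,c_4$.*

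*Proof.* Here $r_{\mathcal D}=0$ and $b(\beta,c_3)=O(1/N)$. So (3) is $O(N^{-1/k})$, which is $o(\psi_k(1/N))$. Let $\mu$ be the empirical measure, and let $q_N=\mathbb P(d_W(\mu,Q)\le r_N)$.

For $k=1$, (1) gives $d_W(\mu,Q)\ge|N^{-1}\sum_n\xi_n-\frac12|$. Since $r_N=o(N^{-1/2})$, the central limit theorem gives $q_N\to0$.

For $k=2$, let $\mu'$ be an independent copy of $\mu$. The Ajtai–Komlós–Tusnády theorem [16] provides $c>0$ such that $d_W(\mu,\mu')\ge c\sqrt{(\log N)/N}$ with probability tending to one. Hence $q_N^2\le\mathbb P(d_W(\mu,\mu')\le2r_N)\to0$. $\blacksquare$

Theorem 1 thus establishes the statement of [1] in every dimension in which it is true. In the other two dimensions, for fixed $\beta$, the order of (4) in the sample size cannot be improved in general.

### C. Out-of-Sample Performance and Optimality Gap

**Theorem 2 (Performance).** *In the setting of Theorem 1, with probability at least $1-\beta$,*

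$$
J^\star\le J_N\le\hat J_N\le J^\star+2c_pr_N.
$$

*In particular, $\hat J_N-J_N$ and $J_N-J^\star$ both lie in $[0,2c_pr_N]$.*

*Proof.* On the coverage event, $Q(\mathbf x)\in\mathcal P(\mathbf x)$, and every $P\in\mathcal P(\mathbf x)$ is within $2r_N$ of $Q(\mathbf x)$. By (1), for every $\mathbf x$,

$$
\mathbb E_{Q(\mathbf x)}[h(\mathbf x,\xi)]\le\sup_{P\in\mathcal P(\mathbf x)}\mathbb E_P[h(\mathbf x,\xi)]\le\mathbb E_{Q(\mathbf x)}[h(\mathbf x,\xi)]+2c_pr_N.
$$

The first inequality at $\hat{\mathbf x}_N$ gives $J_N\le\hat J_N$. Taking infima in the second gives $\hat J_N\le J^\star+2c_pr_N$. Lastly, $J^\star\le J_N$ by definition. $\blacksquare$

### D. Tractability

**Theorem 3 (Reformulation).** *Under Assumption 1, for every $r_N>0$, problem (DD-DRO) is equivalent to*

$$
\begin{aligned}
\inf_{\mathbf x\in\mathcal X,\ \nu\in\mathbb R^{N_\xi},\ \lambda\ge0}\quad&\sum_jf_j(\mathbf x)\nu_j+\lambda r_N\\
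\text{s.t.}\quad&h(\mathbf x,s)\le\nu_j+\lambda\|s-\xi^j\|_p,\quad s\in\Xi,\ j\in[N_\xi].
\end{aligned}
$$

*More precisely, for each $\mathbf x$ the minimum over $(\nu,\lambda)$ is attained and equals the worst-case expected cost.*

The proof is in the Appendix.

## V. CASE STUDY: DYNAMIC PRICING

In the pricing model of [1], prices lie in $\mathcal X=[0,x_U]^T$, demands lie in $\Xi=[0,\xi_U]^T$, and the cost is the negative revenue $h(\mathbf x,\xi)=-\mathbf x^{\mathsf T}\xi$. Take $p=2$ and $K=\Xi$. Then $k=T$, $\Delta=\xi_U\sqrt T$ and $c_p=x_U\sqrt T$.

Suppose that Assumption 2 holds, that each sampled price vector is observed $m$ times, and that nearest-neighbor interpolation is used. The radius (4) becomes

$$
r_N=c_2r_{\mathcal D}+6\xi_U\sqrt T\;\psi_T\!\left(\frac{\log(2N_{\mathbf x}/\beta)}{m}\right).
$$

By Theorem 2, with probability at least $1-\beta$, the expected revenue of the robust prices is at least their worst-case value and is within $2x_U\sqrt T\,r_N$ of the optimum.

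The horizon $T=3$ used in [1] lies in the range where (3) is valid, while horizons one and two need the corrected radius. Our constant 6 is conservative: at $T=3$ and $m=15$ the radius exceeds the diameter of $\Xi$. Sharper numerical constants for the expected distance are given in [7], [18].

## VI. CONCLUSION

Coverage of interpolated Wasserstein ambiguity sets follows from duality, an integration along segments, and one Hoeffding inequality. The dimension enters the rate only through $\int_\varepsilon^1u^{1-k}\,du$. This integral produces the radius of Qu, Jia and You for $k\ge3$, and the necessary corrections for $k=1,2$.

## APPENDIX

### A. Proof of Theorem 3

We specialize the concavity argument of Zhang, Yang and Gao [17] to a finitely supported center. Fix $\mathbf x$ and drop it from the notation. For $r\ge0$, put

$$
V(r)=\sup\{\mathbb E_Ph:\ d_W(P,\hat P_N)\le r\}.
$$

Let $(\nu,\lambda)$ be feasible. Integrate the constraint against a coupling of $P$ and $\hat P_N$, and take the infimum over couplings. This gives

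$$
\mathbb E_Ph\le\sum_jf_j\nu_j+\lambda\,d_W(P,\hat P_N),
$$

so $V(r_N)\le\sum_jf_j\nu_j+\lambda r_N$.

Conversely, $V$ is finite and nondecreasing, and it is concave because $d_W(\cdot,\hat P_N)$ is convex. Since $r_N>0$, there is a slope $\lambda\ge0$ with

$$
V(r)\le V(r_N)+\lambda(r-r_N)\quad\text{for all }r\ge0.
$$

Let $\nu_j$ be the maximum of the continuous function $h(s)-\lambda\|s-\xi^j\|_p$ on $\Xi$, attained at $s_j$. Then $(\nu,\lambda)$ is feasible. The measure $\sum_jf_j\delta_{s_j}$ is within distance $r=\sum_jf_j\|s_j-\xi^j\|_p$ of $\hat P_N$. Therefore

$$
\sum_jf_j\nu_j+\lambda r_N=\sum_jf_jh(s_j)-\lambda(r-r_N)\le V(r)-\lambda(r-r_N)\le V(r_N).\qquad\blacksquare
$$
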